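# A SHORT PROOF OF THE STATIONARITY BOUND FOR GENERATING SET SEARCH WITH LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolda, Lewis, and Torczon bounded a measure of stationarity at the unsuccessful iterations of generating set search (GSS) in terms of the step-length control parameter. Their theorem allows degenerate linear constraints. It assumes a Lipschitz gradient, a bounded level set, and uniformly scaled and conditioned directions that generate the tangent cone of the constraints lying within one maximal step of the iterate. We give a simpler proof under the same hypotheses, with constants that are at least as good. The idea is to slide the nearby constraints inward until they pass through the iterate, and then to project onto the tightened polyhedron. This removes the polar decompositions from the original proof. It also replaces a constant whose positivity required a separate result on finitely generated cones by one that is positive by compactness.

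**Key words.** linear constraints, direct search, generating set search, stationarity measures, error bounds

**AMS subject classifications.** 90C56, 90C30, 65K05

## 1. Introduction.

Generating set search (GSS) methods use function values alone to solve

$$
\text{minimize } f(x)\quad\text{subject to}\quad x\in\Omega=\{\,x\in\mathbb R^n \mid a_i^Tx\le b_i,\ i=1,\dots,m\,\}. \tag{1.1}
$$

Throughout, $\Omega$ is nonempty, $f$ is continuously differentiable on $\Omega$, and norms are Euclidean. After deleting zero rows and rescaling the rest, we may take $\|a_i\|=1$. The constraints may be degenerate, and $\Omega$ may have empty interior.

At iteration $k$, a GSS method tries steps from a feasible point $x_k$, with lengths governed by a parameter $\Delta_k$. The iteration is *unsuccessful* if no trial step lowers $f$ enough. The question is how close to stationary $x_k$ must then be. Closeness is measured by the quantity

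$$
\chi(x)=\max\{\,-\nabla f(x)^T(z-x)\mid z\in\Omega,\ \|z-x\|\le1\,\}
$$

from [1], which vanishes exactly at the Karush–Kuhn–Tucker (KKT) points of (1.1).

### 1.1. An illustrative example.

Fix $0<\alpha<\pi/2$. Let $\Omega$ be the planar wedge $|\xi_2|\le \xi_1\tan\alpha$, and let $f(\xi)=\xi_1$. For $0<t\le1$, the point $x=(t,0)$ lies at distance $\varepsilon=t\sin\alpha$ from both sides of the wedge. Steps of length $\varepsilon$ along $(\cos\alpha,\pm\sin\alpha)$, parallel to the sides, increase $f$. An iteration that uses these two steps is therefore unsuccessful, although $\chi(x)=t>0$.

Now slide both sides inward until they pass through $x$. The result is a smaller wedge $\Omega'$ with apex $x$, on which $x$ is optimal. Every point of $\Omega$ lies within $\varepsilon/\sin\alpha$ of $\Omega'$, and this distance accounts for all of $\chi(x)$. Our proof makes the same comparison for an arbitrary polyhedron.

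### 1.2. Goals of this paper.

The main theorem of Kolda, Lewis, and Torczon [6, Theorem 6.4] is the estimate

$$
\chi(x_k)\le\left(\frac{M}{\kappa_{\min}}+\frac{\gamma}{\nu_{\min}}\right)\Delta_k\beta_{\max}+\frac{1}{\kappa_{\min}\beta_{\min}}\,\frac{\rho(\Delta_k)}{\Delta_k}. \tag{1.2}
$$

It holds at unsuccessful iterations in which the constraints treated as nearby are those within distance $\beta_{\max}\Delta_k$ of $x_k$. Here $M$ is a Lipschitz constant for $\nabla f$, and $\gamma$ bounds $\|\nabla f\|$ on the initial level set, which is assumed bounded. The constants $\kappa_{\min}$, $\beta_{\min}$, and $\beta_{\max}$ come from conditions on the search directions, $\nu_{\min}$ depends on the constraints, and $\rho(\Delta_k)$ is the decrease demanded of a step. Section 2 gives the definitions.

The proof in [6] has four parts:

1. a bound on the tangential component of $-\nabla f(x_k)$ [6, Theorem 6.3];
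2. a bound on the normal component of any feasible step [6, Proposition B.1];
3. a splitting of $\chi$, obtained by applying Moreau's polar decomposition [8] to both the gradient and the step [6, Proposition B.2];
4. the positivity of $\nu_{\min}$, which rests on a result about cones quoted from [7, Proposition 10.3].

We keep the first part, replace the second and third by one projection, and dispense with the fourth. The outcome, Theorem 4.3, is (1.2) with $M/2$ in place of $M$, with $\|\nabla f(x_k)\|$ in place of $\gamma$, and with a constant $\mu_{\min}\ge\nu_{\min}$ in place of $\nu_{\min}$. No result of [6] or [7] is used in the proof.

### 1.3. Related work.

The algorithms, the hypotheses, and the estimate (1.2) are due to [6], which builds on Lewis and Torczon [7]. The first half of our proof of Theorem 4.3 is the argument of [6, Theorem 6.3], with the usual quadratic upper bound on $f$ substituted for the mean value theorem. Our inequality (3.2) is the calculation in [6, Proposition B.1], carried out at a different point.

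Proposition 3.2 is an error bound of the kind introduced by Hoffman [5]. Projecting onto a polyhedron and applying compactness in the cone of binding normals is a classical way to prove such bounds; see [9] for a modern study of Hoffman constants. What we add is the choice of polyhedron, together with the observation that the nearby constraints should be examined *at the projected point* rather than at the iterate. This gives a constant no worse than the one in (1.2).

Among later developments, Gratton, Royer, Vicente, and Zhang [3] randomize the directions, and [2] surveys the field. Roberts and Royer [10] obtain complexity bounds from a different requirement on the directions. Their polling sets include directions outside the approximate tangent cone, which (1.2) does not require. We are not aware of an earlier proof of (1.2) along the present lines.

### 1.4. Organization.

Section 2 sets out the definitions and hypotheses. Sections 3 and 4 contain the proof, and section 5 concludes. Appendix A, which the proof does not use, deduces subsequence convergence. It also shows that this corollary needs a safeguard on the updates of $\Delta_k$.

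## 2. Search directions.

### 2.1. Projections and generators.

We use two textbook facts about projections [4, Chapter III]. Let $y$ be the point nearest to $z$ in a nonempty polyhedron $P$ given by finitely many linear inequalities.

**(P1)** For all $p\in P$ we have $(z-y)^T(p-y)\le0$, and hence $\|y-p\|\le\|z-p\|$.

**(P2)** The vector $z-y$ is a nonnegative combination of the outward normals of the inequalities that are binding at $y$. This is the KKT condition for the projection.

The cone $K$ *generated* by a finite set $\mathcal G$ of nonzero vectors consists of their nonnegative combinations, with $K=\{0\}$ when $\mathcal G$ is empty. Such a cone is a polyhedron, and so is closed [11, Theorem 19.1]. Writing $v_K$ for the projection of $v$ onto $K$, set

$$
\kappa(\mathcal G)=\inf_{v\in\mathbb R^n,\ v_K\ne0}\ \max_{d\in\mathcal G}\ \frac{v^Td}{\|v_K\|\,\|d\|}. \tag{2.1}
$$

### 2.2. Tangent and normal cones.

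The distance from $x\in\Omega$ to the $i$th constraint hyperplane is $b_i-a_i^Tx$. For $\varepsilon\ge0$, let

$$
I(x,\varepsilon)=\{\,i\mid b_i-a_i^Tx\le\varepsilon\,\},\qquad
T(x,\varepsilon)=\{\,u\mid a_i^Tu\le0\text{ for all }i\in I(x,\varepsilon)\,\},
$$

and let $N(x,\varepsilon)$ be the cone generated by $\{a_i\mid i\in I(x,\varepsilon)\}$. The constant in (1.2) is

$$
\nu_{\min}=\min\big\{\,\kappa(\{a_i\mid i\in I(x,\varepsilon)\})\ \big|\ x\in\Omega,\ \varepsilon\ge0,\ I(x,\varepsilon)\ne\emptyset\,\big\}. \tag{2.2}
$$

### 2.3. Conditions on the iterations.

Iteration $k$ starts from $x_k\in\Omega$ and $\Delta_k>0$. It sets $\varepsilon_k=\min\{\varepsilon_{\max},\beta_{\max}\Delta_k\}$, where $\varepsilon_{\max}\in(0,\infty]$, and selects a finite set $\mathcal G_k$ of core directions. Other directions may be tried as well.

A successful iteration moves to a feasible point at which $f$ is less than $f(x_k)-\rho(\Delta_k)$, where $\rho$ is a given nonnegative function. An unsuccessful iteration keeps $x_k$ and reduces $\Delta_k$. We write $\mathcal U$ for the set of unsuccessful iterations.

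The following conditions involve constants $\kappa_{\min}>0$ and $\beta_{\max}\ge\beta_{\min}>0$ that do not depend on $k$.

**Condition 1.** Whenever $T(x_k,\varepsilon_k)\ne\{0\}$, this cone is generated by $\mathcal G_k$, and $\kappa(\mathcal G_k)\ge\kappa_{\min}$.

**Condition 2.** Whenever $T(x_k,\varepsilon_k)\ne\{0\}$, every $d\in\mathcal G_k$ satisfies $\beta_{\min}\le\|d\|\le\beta_{\max}$.

**Condition 3.** If $k\in\mathcal U$, $d\in\mathcal G_k$, and $x_k+\Delta_kd\in\Omega$, then $f(x_k+\Delta_kd)\ge f(x_k)-\rho(\Delta_k)$.

The first two are Conditions 1 and 2 of [6]. The third is the test in Step 3 of Algorithms 5.1 and 5.2 of [6], so both algorithms are covered.

## 3. Tightening the nearby constraints.

The constant we need involves only vectors that already lie in a normal cone:

$$
\mu_{\min}=\inf\Big\{\,\max_{i\in I(y,\varepsilon)}a_i^Tv\ \Big|\ y\in\Omega,\ \varepsilon\ge0,\ v\in N(y,\varepsilon),\ \|v\|=1\,\Big\}. \tag{3.1}
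$$

**Proposition 3.1.** *We have $\mu_{\min}>0$ and $\mu_{\min}\ge\nu_{\min}$.*

*Proof.* Fix a nonempty set $I=I(y,\varepsilon)$ and let $N=N(y,\varepsilon)$. A unit vector $v=\sum_{i\in I}\lambda_ia_i$ with all $\lambda_i\ge0$ satisfies $1=\sum_{i\in I}\lambda_ia_i^Tv$, so $\max_{i\in I}a_i^Tv>0$. The unit vectors in $N$ form a compact set, and there are finitely many sets $I$, so $\mu_{\min}>0$. Since $v_N=v$, definitions (2.1) and (2.2) give $\max_{i\in I}a_i^Tv\ge\nu_{\min}$. ∎

The next result says that every feasible step is close to a step in $T(x,\varepsilon)$ that is no longer.

**Proposition 3.2.** *For any $x,z\in\Omega$ and $\varepsilon\ge0$, there is a point $y$ such that*

$$
y-x\in T(x,\varepsilon),\qquad \|y-x\|\le\|z-x\|,\qquad \|z-y\|\le\varepsilon/\mu_{\min}.
$$

*Proof.* For each $i\in I(x,\varepsilon)$, lower $b_i$ to $a_i^Tx$. This yields the polyhedron $\Omega'=\Omega\cap(x+T(x,\varepsilon))$, which contains $x$. Let $y$ be the point of $\Omega'$ nearest to $z$. The first claim holds because $y\in\Omega'$, and the second follows from (P1).

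No constraint was moved by more than $\varepsilon$, so every constraint of $\Omega'$ that is binding at $y$ has its index in $I(y,\varepsilon)$. By (P2), $z-y\in N(y,\varepsilon)$. Since $z\in\Omega$,

$$
a_i^T(z-y)\le b_i-a_i^Ty\le\varepsilon\qquad\text{for all } i\in I(y,\varepsilon). \tag{3.2}
$$

If $z\ne y$, taking $v=(z-y)/\|z-y\|$ in (3.1) gives $\mu_{\min}\|z-y\|\le\varepsilon$. ∎

## 4. Stationarity results.

The assumptions on the objective are those of [6].

**Assumption 4.1.** *On $\Omega$, the gradient $\nabla f$ is Lipschitz with constant $M$.*

**Assumption 4.2.** *The level set $\mathcal F=\{\,x\in\Omega\mid f(x)\le f(x_0)\,\}$ is bounded.*

Under Assumption 4.2 the set $\mathcal F$ is compact, and we let $\gamma$ be any upper bound for $\|\nabla f\|$ on $\mathcal F$.

**Theorem 4.3.** *Let Assumption 4.1 and Conditions 1–3 hold. If $k\in\mathcal U$ and $\varepsilon_k=\beta_{\max}\Delta_k$, then*

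$$
\chi(x_k)\le\left(\frac{M}{2\kappa_{\min}}+\frac{\|\nabla f(x_k)\|}{\mu_{\min}}\right)\Delta_k\beta_{\max}+\frac{1}{\kappa_{\min}\beta_{\min}}\,\frac{\rho(\Delta_k)}{\Delta_k}. \tag{4.1}
$$

*If Assumption 4.2 also holds, then so does (1.2).*

*Proof.* Drop the index $k$, and put $g=-\nabla f(x)$ and $T=T(x,\varepsilon)$. We first show that

$$
\|g_T\|\le\frac{1}{\kappa_{\min}}\left(\frac{M\varepsilon}{2}+\frac{\rho(\Delta)}{\Delta\beta_{\min}}\right). \tag{4.2}
$$

We may assume $g_T\ne0$, so that Conditions 1 and 2 apply. Let $d\in\mathcal G$. The step $\Delta d$ lies in $T$, so it respects the constraints in $I(x,\varepsilon)$. Its length is at most $\varepsilon$, so it cannot reach the others. Thus $x+\Delta d\in\Omega$, and Condition 3 and Assumption 4.1 give

$$
-\rho(\Delta)\le f(x+\Delta d)-f(x)\le-\Delta\,g^Td+\tfrac12M\Delta^2\|d\|^2 .
$$

Dividing by $\Delta\|d\|$ shows that $g^Td/\|d\|$ is at most the quantity in parentheses in (4.2). As this holds for every $d\in\mathcal G$, (2.1) and Condition 1 yield (4.2).

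Now let $z$ attain the maximum in $\chi(x)$, and take $y$ from Proposition 3.2. Then $u=y-x$ lies in $T$, and $\|u\|\le1$. Since $g_T+u\in T$, (P1) gives $g^Tu\le g_T^Tu\le\|g_T\|$. Therefore

$$
\chi(x)=g^Tu+g^T(z-y)\le\|g_T\|+\frac{\varepsilon\,\|g\|}{\mu_{\min}},
$$

and (4.2) gives (4.1). Finally, (1.2) follows because $x_k\in\mathcal F$ and $\mu_{\min}\ge\nu_{\min}$. ∎

Under both assumptions, if $\rho(t)=O(t^2)$ as $t\downarrow0$, then $\chi(x_k)=O(\Delta_k)$ for $k\in\mathcal U$ as $\Delta_k\to0$. The coefficient $1/\mu_{\min}$ cannot be reduced in general. In the example of section 1.1 we have $M=0$ and $\mu_{\min}=\sin\alpha$, and with $\rho\equiv0$ and $\beta_{\max}=1$ the bound (4.1) is an equality.

The variant in [6] for gradients that are merely continuous follows in the same way. By the mean value theorem, the term $M\varepsilon/2$ in (4.2) may be replaced by

$$
\max\{\,\|\nabla f(p)-\nabla f(x)\|\mid p\in\Omega,\ \|p-x\|\le\varepsilon\,\},
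$$

and the rest of the proof is unchanged.

## 5. Conclusions.

The simplification comes from working at the projected point $y$. At the iterate $x$, a feasible step need not lie in $N(x,\varepsilon)$. The original proof therefore decomposes the step, and it needs the infimum (2.1), taken over all of $\mathbb R^n$, to be positive. At $y$, the residual $z-y$ already lies in $N(y,\varepsilon)$, and compactness suffices.

The distinction matters, because (2.1) cannot be controlled by its restriction to the cone. For $0<\delta\le1$, let $K$ be generated by $\mathcal A=\{(\delta,1,0),(\delta,-1,0),(1,0,1)\}$. A unit vector $v\in K$ has $v_1,v_3\ge0$, so

$$
\max_{a\in\mathcal A}\frac{a^Tv}{\|a\|}\ge\frac{\max\{|v_2|,\ v_1+v_3\}}{\sqrt2}\ge\frac12 .
$$

On the other hand, $v=(1,0,-1)$ has $v_K=(1,0,0)$, which shows that $\kappa(\mathcal A)\le\delta$.

The quantity $\kappa$ remains in Condition 1, which is a hypothesis of the theorem. The result [7, Proposition 10.3] is still useful for designing directions that meet this hypothesis, but it is no longer needed to prove the bound.

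## Appendix A. Subsequence convergence.

Suppose the iterations continue indefinitely. Let $\Delta_{k+1}=\phi_k\Delta_k$ with $\phi_k\ge1$ after a success, and let $\Delta_{k+1}=\theta_k\Delta_k$ after a failure. Let $\rho$ be nondecreasing, with $\rho(t)/t\to0$ as $t\downarrow0$. We consider the two globalization strategies of [6].

(i) *Sufficient decrease.* We have $\rho(t)>0$ for all $t>0$.

(ii) *Rational lattice.* There are a rational $\tau>1$ and an integer $L\ge0$ such that every $\phi_k$ and $\theta_k$ is an integer power of $\tau$, and every accepted step has the form $\tau^{-j}\Delta_kd$ with $d\in\mathbb Z^n$ and $j\in\{0,\dots,L\}$.

**Theorem A.1.** *Let Assumptions 4.1 and 4.2 and Conditions 1–3 hold, together with (i) or (ii). If $0<\theta_{\min}\le\theta_k\le\theta_{\max}<1$ for all $k\in\mathcal U$, then $\liminf_{k\to\infty}\chi(x_k)=0$.*

*Proof.* We follow the standard globalization arguments (cf. [6, 7]). By Theorem 4.3, it suffices to find a subsequence of $\mathcal U$ along which $\Delta_k\to0$. If there is none, then $\Delta_k\ge\delta$ on $\mathcal U$ for some $\delta>0$. Hence $\Delta_k\ge\delta'=\min\{\Delta_0,\theta_{\min}\delta\}$ for all $k$.

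In case (i), each success lowers $f$ by at least $\rho(\delta')>0$. Since $f$ is bounded on $\mathcal F$, there are finitely many successes.

In case (ii), an accepted step is $\tau^\ell\Delta_0d$ with $\ell\in\mathbb Z$ and $d\in\mathbb Z^n\setminus\{0\}$, where $\tau^{-L}\delta'\le\tau^\ell\Delta_0\le\operatorname{diam}\mathcal F$. Only finitely many $\ell$ qualify, so for some integer $q\ge1$ all iterates lie in the finite set $\mathcal F\cap(x_0+(\Delta_0/q)\mathbb Z^n)$. Each success strictly lowers $f$, so again there are finitely many successes.

In both cases $\Delta_{k+1}\le\theta_{\max}\Delta_k$ for all large $k$, which contradicts $\Delta_k\ge\delta'$. ∎

Algorithm 5.2 of [6] satisfies (ii) and the bounds on $\theta_k$ automatically. For Algorithm 5.1, the statement of [6, Theorem 6.5] imposes neither a positive lower bound on $\theta_k$ nor an upper bound on $\phi_k$. Some such safeguard is needed, as the following example shows.

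Minimize $f(x)=x^2$ subject to $x\le10$, with $x_0=2/5$, $\mathcal G_k=\{1,-1\}$, and $\rho(t)=t^2$. Choose the updates so that $\Delta_{2j}=1$ and $\Delta_{2j+1}=2^{-j}/10$. While $x_k\in(1/5,2/5]$, each even iteration fails, since $f(x_k\pm1)>f(x_k)$. Each odd iteration succeeds with the step $-\Delta_k$, since $\Delta_k<x_k$. The accepted steps have total length $1/5$, so the iterates never leave $(1/5,2/5]$, and $\chi(x_k)=2x_k>2/5$ for all $k$. This example does not affect (1.2), which concerns a single iteration.

## REFERENCES

[1] A. R. Conn, N. Gould, A. Sartenaer, and P. L. Toint, *Convergence properties of an augmented Lagrangian algorithm for optimization with a combination of general equality and linear constraints*, SIAM J. Optim., 6 (1996), pp. 674–703.

[2] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

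[3] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic feasible descent for bound and linearly constrained problems*, Comput. Optim. Appl., 72 (2019), pp. 525–559.

[4] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms* I, Springer-Verlag, Berlin, 1993.

[5] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[6] T. G. Kolda, R. M. Lewis, and V. Torczon, *Stationarity results for generating set search for linearly constrained optimization*, SIAM J. Optim., 17 (2006), pp. 943–968.

[7] R. M. Lewis and V. Torczon, *Pattern search methods for linearly constrained minimization*, SIAM J. Optim., 10 (2000), pp. 917–941.

[8] J.-J. Moreau, *Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires*, C. R. Acad. Sci. Paris, 255 (1962), pp. 238–240.

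[9] J. Peña, J. C. Vera, and L. F. Zuluaga, *New characterizations of Hoffman constants for systems of linear constraints*, arXiv:1905.02894.

[10] L. Roberts and C. W. Royer, *Polling set construction and worst-case complexity for direct search under polyhedral convex constraints*, preprint, Optimization Online, May 2026.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.
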